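# Polynomial-Factor UEOPL-Hardness of Approximate Pure Nash Equilibria for Directed Shapley Network Design Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Shapley network design game, each player picks a simple path in a directed network, and the cost of every edge is divided among its users. With $n$ unweighted players and constant edge costs, shortest paths form an $n$-approximate pure Nash equilibrium. We prove that a polynomial loss is unavoidable for efficient algorithms, unless every problem in the class UEOPL can be solved in polynomial time. Specifically, there is a constant $c>0$ such that computing an $n^c$-approximate pure Nash equilibrium is UEOPL-hard, even for unweighted players in an acyclic network. The same holds for affine costs with positive coefficients. In particular, a worst-case polynomial algorithm for the logarithmic factor known from smoothed analysis would solve parity games and simple stochastic games in polynomial time. The proof does not use the PCP theorem.

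## 1 Introduction

Shapley network design games, introduced by Anshelevich et al. [2], describe how selfish users build a network. Each player connects a source to a sink and shares the cost of each edge with its other users. For unweighted players, Rosenthal's potential [18] guarantees a *pure Nash equilibrium* (PNE). For weighted players a PNE may not exist, and Chen and Roughgarden [6] proved the existence of an *$\alpha$-approximate pure Nash equilibrium* ($\alpha$-APNE) with $\alpha$ logarithmic in the largest weight. In such a profile no player can reduce her cost by a factor of more than $\alpha$.

These existence proofs do not give efficient algorithms. Best response dynamics can take exponentially many steps [2], and Syrgkanis [20] proved that computing a PNE is PLS-complete. Recent work therefore combines approximation with random perturbation of the costs. Giannakopoulos [14] showed that a $(1+\epsilon)$-APNE of an unweighted game can be found in smoothed polynomial time. Gan, Meng, Ren and Shi [13] studied weighted players with affine costs. They obtained an $O(\log W)$-APNE, where $W$ is the total weight, in smoothed time polynomial in $W$ and the size of the game.

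This leaves open whether the perturbation is needed. One could hope that a logarithmic factor gives enough slack for a worst-case algorithm, as a constant factor does in congestion games with linear latencies [5]. We show that even a small polynomial factor does not, unless the class UEOPL is tractable.

### 1.1 Related Works

Fabrikant et al. [11] proved that computing a PNE of a congestion game is PLS-complete. Skopalik and Vöcking [19] extended this to arbitrary approximation factors, using very steep cost functions. Fair cost sharing has no such steepness, since one unweighted player changes the cost of another by a factor of at most two. Caragiannis et al. [5] gave constant-factor algorithms for polynomial latencies of bounded degree with nonnegative coefficients. For mixed equilibria of linear network congestion games, Anagnostides et al. [1] proved CLS-completeness.

Bilò et al. [4] proved PLS-completeness of exact equilibria in undirected Shapley games. They also gave an approximation algorithm for *monotone* games, in which supersets of strategies are again strategies. Our theorem concerns the model of [13, 14], in which a strategy is a simple path.

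The class UEOPL $\subseteq$ PPAD $\cap$ PLS was introduced by Fearnley et al. [12]. It contains parity games, mean-payoff games, simple stochastic games, unique sink orientations and the P-matrix linear complementarity problem. Cryptographic evidence for the hardness of line-following problems of this kind is given in [17].

### 1.2 Our contributions

Let $n$ be the number of players and $m$ the number of edges. Our main result is Theorem 1: for some absolute constant $c>0$, computing an $m^c$-APNE is UEOPL-hard under deterministic polynomial-time reductions. The hard games are unweighted, have constant edge costs and $n\le m$, and are played on directed acyclic graphs. Shortest paths give an $n$-APNE in such games, so only the exponent can be improved. Corollary 1 transfers the result to the affine costs of [13].

We also explain why the theorem is not about PLS. For unweighted games with constant costs, a factor $O(\log^2 m)$ can be reached by a randomized algorithm with one call to a PPAD oracle (Proposition 1).

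Expensive players can easily control cheap ones, so circuits can be simulated with decreasing costs, as in [19]. The difficulty is to move information from cheap players to expensive ones. We let many players follow a shared set of cheap edges that encodes a witness, and then add up their small contributions. The danger is that these players can also make other edges cheap by sharing them. We therefore build a network in which any sufficiently small set of edges forces most paths through it to spell a genuine witness.

The construction borrows several known ideas. Edges represent labels as in Dodis and Khanna [9]. Paths are made unique by convexity, following Behrend [3] and Hesse [16]. The prefix-by-prefix list argument is in the spirit of Goldreich and Levin [15], and it uses a two-source extractor bound [7]. Costs proportional to $1/k$ come from the example in [2]. Reading one signal with two thresholds is the purification idea of [8].

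Section 2 gives the model and the problem we reduce from. Section 3 constructs the verifying network. Section 4 uses it to move a witness to a larger cost scale. Section 5 proves the main theorem, and Section 6 concludes. Two auxiliary proofs are in the appendix.

## 2 Model and Preliminaries

A *Shapley network design game* is a tuple $\Gamma=(\mathcal G,\mathcal N,\mathcal P,\mathcal C,\mathcal W)$.

- **P1:** $\mathcal G$ is a directed graph with $m$ edges.
- **P2:** $\mathcal N$ is a set of $n$ players, and player $i$ has a source $s_i$ and a sink $t_i$.
- **P3:** $\mathcal P=(\mathcal P_i)$, where $\mathcal P_i$ is the set of simple $s_i$–$t_i$ paths.
- **P4:** $\mathcal C=(c_e)$ lists the edge cost functions. They are constant or affine, with nonnegative rational coefficients written in binary.
- **P5:** $\mathcal W=(w_i)$ lists the weights, and $W$ is their sum. The game is *unweighted* if all weights are $1$.

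In a profile $P=(P_i)$, the *load* $w_e$ is the total weight of the users of $e$. Player $i$ pays $c_i(P)=\sum_{e\in P_i}c_e(w_e)w_i/w_e$. Unless stated otherwise, games are unweighted and costs are constant, so each user of $e$ pays $c_e/w_e$. We write $H(k)=1+\frac12+\dots+\frac1k$.

**Definition 1 ($\alpha$-APNE).** A profile $P$ is an $\alpha$-APNE if $c_i(P)\le\alpha\, c_i(P_i',P_{-i})$ for every player $i$ and every $P_i'\in\mathcal P_i$.

**Definition 2 (UniqueEOPL [12]).** We are given circuits $S,S^-:\{0,1\}^\ell\to\{0,1\}^\ell$ and $V:\{0,1\}^\ell\to\{0,\dots,2^p-1\}$ with $S^-(\mathbf 0)=\mathbf 0\ne S(\mathbf 0)$ and $V(\mathbf 0)=0$. A solution is one of the following:

1. a string $x$ with $S^-(S(x))\neq x$;
2. a string $x\ne S(x)$ with $S^-(S(x))=x$ and $V(S(x))\le V(x)$;
3. a string $x\neq\mathbf 0$ with $S(S^-(x))\ne x$;
4. two strings $x\ne x'$, neither fixed by $S$, with $V(x)=V(x')$ or $V(x)<V(x')<V(S(x))$.

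UEOPL is the class of search problems that reduce to this problem in polynomial time.

Fix an instance. Call $x$ a *witness for $T$* if $S(x)\ne x$ and $V(x)\le T<V(S(x))$. Let $\mathrm{next}(x,T)$ be $x$ if $T+1<V(S(x))$, and $S(x)$ otherwise.

**Lemma 1.**

1. *Two different witnesses for the same $T$ form a solution.*
2. *The string $\mathbf 0$ is a solution or a witness for $0$. There is no witness for $2^p-1$.*
3. *If $x$ is a witness for $T$ and neither $x$ nor $S(x)$ is a solution, then $\mathrm{next}(x,T)$ is a witness for $T+1$.*

*Proof.* In part 1 we may assume $V(x)\le V(x')\le T<V(S(x))$, which gives a solution of type 4. Part 2 follows from types 1 and 2 and the range of $V$. Part 3 is clear unless $x'=S(x)$ has $V(x')=T+1$. In that case $S^-(x')=x\neq x'=S^-(S(x'))$, so $S(x')\ne x'$. As $x'$ is not a solution of type 2, we have $V(S(x'))>T+1$. ∎

**Transcripts.** Take a NAND circuit that decides whether $x$ is a witness for $T$. Number its nodes, including the inputs, from $1$ to $N$. For an input node let $Y_i=\{0,1\}$ be its possible values. For a NAND node let $Y_i=\{0,1\}^2$ be the values it may claim for its two incoming arcs. In both cases a choice $\sigma\in Y_i$ determines a value of the node. A *transcript* is any $y\in Y_1\times\dots\times Y_N$. We write $y(x,T)$ for the transcript of the true computation on $(x,T)$.

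In $\mathbb F_2^{2N}$, reserve one coordinate for each arc and one extra coordinate. The vector $f_i(\sigma)$ carries the value of node $i$ on its outgoing arcs and the claimed values on its incoming arcs. For the output node it also carries one plus its value in the extra coordinate. All other entries are zero. Put
$$\xi_i(y)=f_1(y_1)+\dots+f_i(y_i).$$
Call $y$ *valid* if $\xi_N(y)=0$. This holds exactly when $y=y(x,T)$ for a witness $x$ for $T$.

**Parameters.** Let $\alpha$ be the least power of two that exceeds $2N$, the size of the instance, and a sufficiently large absolute constant. Put
$$R=\alpha^{2048},\qquad q=R^{32}=\alpha^{2^{16}},\qquad d=320,\qquad \beta=8\alpha^2,\qquad K=\beta^2 .$$

## 3 A Network that Verifies Transcripts

Let $\mathbb F$ and $\mathbb K$ be the fields with $q$ and $q^{10}=R^d$ elements. For $z\in\mathbb F$ and $\xi\in\mathbb F_2^{2N}$ let
$$h_z(\xi)=\sum_{k=1}^{2N}\xi[k]\,z^k .$$
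This map is additive in $\xi$. If $\xi\ne0$, then $h_z(\xi)=0$ for at most $2N$ values of $z$.

Fix a surjective $\mathbb F_2$-linear map $\kappa:\mathbb K\to\mathbb F^4$. Identify the set $\mathbb K$ with $\{0,\dots,R-1\}^d$, and put $\hat u=(u,\|u\|^2)\in\mathbb Z^{d+1}$. Let
$$X_s=\big(\{0,\dots,sR-1\}^d\times\{0,\dots,sdR^2-1\}\big)^2,\qquad X=X_1,\qquad X'=X_{2N+1}.$$

**Seeds.** A *seed* is a triple $r=(o,u_1,u_2)\in X\times\mathbb K\times\mathbb K$. It determines

- a *direction* $(\hat u_1,\hat u_2)$;
- *positions* $o_j=o+j(\hat u_1,\hat u_2)\in X'$ for $1\le j\le2N$;
- a *key* $(z_1,z_2,\rho_1,\rho_2)=\kappa(u_1u_2)$, where the product is taken in $\mathbb K$.

Write $h^r(\xi)=(h_{z_1}(\xi),h_{z_2}(\xi))$. The number of seeds is $D=|X||\mathbb K|^2$. Put $J=|X'|q^2$. Since $|X|=|\mathbb K|^2d^2R^4$ and $|X'|\le\alpha^{642}|X|$, we have
$$J\le D,\qquad |X'|^2\le R^5D,\qquad |X'|\,q^4|\mathbb K|^{3/2}\le R^{-31}D. \tag{1}$$

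**Guides.** The network has $2N$ layers. Layer $j$ consists of the $J$ *slots* $(j,o',z,\mu)$ with $o'\in X'$ and $z,\mu\in\mathbb F$. Each slot contains $q$ vertex-disjoint edges, called *guides*, labelled by the elements of $\mathbb F$. The *guide of $\xi$* in this slot is the one with label $h_z(\xi)$.

For a seed $r$ and a *state* $\lambda=(\lambda_1,\lambda_2)\in\mathbb F^2$, define
$$\gamma^r_j(\lambda)=\begin{cases}\text{the guide with label }\lambda_1\text{ in slot }(j,o_j,z_1,\lambda_2+\rho_1),& j\text{ odd},\\ \text{the guide with label }\lambda_2\text{ in slot }(j,o_j,z_2,\lambda_1+\rho_2),& j\text{ even}.\end{cases}$$
For fixed $r$ and $j$, this map is injective in $\lambda$.

**Links.** A *link* is an edge of cost zero. A link from one edge to another joins the head of the first to the tail of the second. Each seed $r$ has its own entry vertex, its own exit vertex, and the following links of its own:

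- for each $i$, each $\sigma\in Y_i$ and each state $\lambda$, a link *marked* $(i,\sigma)$ from $\gamma^r_{2i-2}(\lambda)$ to $\gamma^r_{2i-1}\big(\lambda+h^r(f_i(\sigma))\big)$; for $i=1$ we take only $\lambda=0$ and start the link at the entry;
- for each $i$ and $\lambda$, a link from $\gamma^r_{2i-1}(\lambda)$ to $\gamma^r_{2i}(\lambda)$;
- a link from $\gamma^r_{2N}(0)$ to the exit.

Parallel links are kept distinct, and may be subdivided. An *$r$-path* is a path from the entry of $r$ to the exit of $r$. Its marks *spell* a transcript.

**Lemma 2.** *Every $r$-path uses only links of $r$. The $r$-paths correspond bijectively to the transcripts $y$ with $h^r(\xi_N(y))=0$. In layers $j=2i-1$ and $j=2i$, the path spelling $y$ uses $\gamma_j^r(h^r(\xi_i(y)))$, which is a guide of $\xi_i(y)$.*

*Proof.* A link between two layers changes the position by the direction of the seed that owns it. An $r$-path leads from position $o_1$ to position $o_{2N}$ by $2N-1$ such links. The mean of their directions is therefore $(\hat u_1,\hat u_2)$. Since $\|\cdot\|^2$ is strictly convex, each of these directions equals $(\hat u_1,\hat u_2)$. A seed is determined by its direction and its position in one layer, so all the links belong to $r$. The other statements follow because $\gamma_j^r$ is injective and $h^r$ is additive. ∎

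A valid transcript thus connects all seeds using at most $J$ guides per layer. The next lemma shows that even $R$ times as many guides are of little use to invalid transcripts.

**Lemma 3.** *Let $F$ be a set of guides with at most $RJ$ members in each layer. For at least half of the seeds $r$, every $r$-path whose guides all lie in $F$ spells a valid transcript.*

*Proof.* Put $\delta=R^{-7}$ and $L=2R^8$. Call $\xi$ *heavy* in a layer if $F$ contains the guide of $\xi$ in at least $\delta J$ slots of that layer. Two different vectors have the same guide in at most $2NJ/q$ slots of a layer. If $L$ vectors were heavy in one layer, then $F$ would contain at least
$$L\delta J-\binom L2\frac{2NJ}{q}>RJ$$
guides there, which is impossible. Let $G_0=\{0\}$, and let $G_i$ be the set of vectors that are heavy in layer $2i-1$ or in layer $2i$. Then $|G_i|\le2L$.

**Claim.** *Fix $i\geq 1$ and $\xi\notin G_i$. For a uniformly random seed $r$, the probability that both $\gamma^r_{2i-1}(h^r(\xi))$ and $\gamma^r_{2i}(h^r(\xi))$ lie in $F$ is at most $2R^{-9}$.*

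For $k\in\mathbb F^2$, let $A(k)$ be the set of $o'\in X'$ such that $F$ contains the guide of $\xi$ in slot $(2i-1,o',k)$. Define $A'(k)$ in the same way for layer $2i$. Both $\sum_k|A(k)|$ and $\sum_k|A'(k)|$ are less than $\delta J$. We must count the seeds with $o_{2i-1}\in A(k)$ and $o_{2i}\in A'(k')$, where
$$k=(z_1,\,h_{z_2}(\xi)+\rho_1),\qquad k'=(z_2,\,h_{z_1}(\xi)+\rho_2).$$
As $\xi$ is fixed, the map from keys to pairs $(k,k')$ is a bijection of $\mathbb F^4$.

Let $\omega=o_{2i-1}+(\hat u_1,0)\in X'$. A seed is determined by $(\omega,u_1,u_2)$. For fixed $\omega,k,k'$, the two conditions say that $(u_1,u_2)\in U_1\times U_2$, where
$$U_1=\{u:\omega-(\hat u,0)\in A(k)\},\qquad U_2=\{u:\omega+(0,\hat u)\in A'(k')\}.$$
By Lemma 8 in the appendix, at most $|U_1||U_2|/q^4+|\mathbb K|^{3/2}$ of these pairs have the key that corresponds to $(k,k')$. The two points $\omega-(\hat u_1,0)$ and $\omega+(0,\hat u_2)$ determine $(\omega,u_1,u_2)$, so
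$$\sum_\omega|U_1||U_2|\le|A(k)|\,|A'(k')|.$$
Summing over $\omega,k,k'$ and using (1), the number of seeds is at most
$$\frac{\delta^2J^2}{q^4}+|X'|q^4|\mathbb K|^{3/2}\le(\delta^2R^5+R^{-31})D\le2R^{-9}D .$$
This proves the claim.

Call a seed *bad* in either of two cases:

- the event of the claim occurs for some $i$ and some $\xi\in(G_{i-1}+f_i(Y_i))\setminus G_i$;
- $h_{z_1}(\xi)=0$ for some nonzero $\xi\in G_N$.

The first case involves at most $8L$ vectors for each $i$. By Lemma 8, each key has probability at most $2q^{-4}$, so each value of $z_1$ has probability at most $2/q$. The fraction of bad seeds is therefore at most
$$N\cdot8L\cdot2R^{-9}+2L\cdot\frac{4N}{q}<\frac12 .$$

Now let $r$ not be bad, and let an $r$-path with all guides in $F$ spell $y$. Lemma 2 and induction on $i$ give $\xi_i(y)\in G_i$ for all $i$. Since $h_{z_1}(\xi_N(y))=0$, we conclude that $\xi_N(y)=0$. ∎

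## 4 Moving a Witness to a Larger Scale

We now add players. Each has her own source, with no incoming edges, and her own sink, with no outgoing edges. A *private edge* of a player is an edge of positive cost that starts at her source. Every other edge of positive cost has two endpoints of its own, and can be entered only at its tail and left only at its head. All statements about behavior refer to an arbitrary $\alpha$-APNE.

### 4.1 Gates and contacts

A *gate of scale $t>0$* has $K$ players, an acyclic *reading network* with an entry and an exit, and a directed path called its *wire*. Each player has a private edge of cost $4\alpha t$ directly to her sink. Her other strategies follow an entry–exit path of the reading network and then the whole wire. We will ensure the following *budget condition*: the total cost of the wire is at most $t$.

The gate is *on* if all its players use the wire, and *off* if none does. It may be neither.

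**Lemma 4.** *If some entry–exit path of the reading network would cost each player of the gate at most $t$, then the gate is on. A player of the gate who uses the wire pays at most $\beta t/2$.*

*Proof.* In the first case, a player on her private edge could reduce her cost from $4\alpha t$ to at most $2t$. The second statement holds because her private edge is available and $\alpha\cdot4\alpha t=\beta t/2$. ∎

A *contact* is an edge $e$ of some cost $c$ together with $s$ *relay players*. We call $s$ its *strength*. The contact is *driven* by a gate $g$ with a threshold $\theta\in\{1,\beta\}$, and $\theta=1$ unless stated otherwise. The $k$-th relay player has two paths:

- a new edge of cost $4\alpha\theta c/k$, inserted for her into the wire of $g$;
- a private edge of cost $c/k$ followed by $e$.

This adds $4\alpha\theta cH(s)$ to the cost of the wire of $g$. The contact is *closed* if all its relay players use $e$, and *open* if none does.

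These players have no other paths. After deleting all sources and sinks, our graph will fall into disconnected acyclic pieces, and a contact will never lie in the same piece as the wire that drives it. A path cannot pass from one piece to another.

**Lemma 5.** *If fewer than $\theta$ players of $g$ use its wire, then the contact is closed. If at least $\beta\theta$ do, then it is open.*

*Proof.* In the first case, let $k$ be the smallest index of a relay player who avoids $e$. She pays at least $4\alpha c/k$. By moving to $e$ she would pay at most $2c/k$, a contradiction. In the second case, a relay player $k$ who uses $e$ pays at least $c/k$, but could pay less than $c/(2\alpha k)$ on the wire. ∎

An *ordinary gate* of scale $t$ has its own reading network, made of links and $\nu$ contacts of cost $\beta Kt$ and strength $\beta K\nu$. Every entry–exit path contains a contact. By Lemma 4, the gate is on if some such path has only closed contacts. It is off if every such path has an open contact, because an open contact costs each of its users at least $\beta t$.

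One contact gives a NOT gate, and two parallel contacts give a NAND gate. Ordinary gates therefore evaluate any Boolean circuit correctly, provided that each input gate is on or off.

We say that a contact *follows* $g$ if it is driven by a new NOT gate whose input is $g$. The scale of this NOT gate is set to the cost of its wire. Such a contact is closed when $g$ is on and open when $g$ is off. All strengths will be at most a fixed power of $\alpha$. Hence a contact of cost $c$ that follows $g$ adds at most
$$4\alpha\,\beta K\,H(\beta K)\cdot4\alpha\,cH(s)\le\alpha^9c \tag{2}$$
to the wire of $g$.

### 4.2 One stage

A *register of scale $t$* consists of gates of scale $t$, called *rails*, one for each pair $(i,\sigma)$ with $\sigma\in Y_i$. It *holds* $y$ if the rails $(i,y_i)$ are on and all the others are off.

A *stage* connects an input register of scale $t$ to an output register of scale $2t$. Put
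$$\tau=\alpha^{16}t/D,\qquad K_0=\lceil DK/J\rceil\le2DK/J,\qquad C=\beta\tau K_0/R .$$
For each output rail $(i^*,\sigma^*)$ we take a separate copy of the network of Section 3. We give every guide the cost $C$, and delete the links marked $(i^*,\sigma)$ with $\sigma\ne\sigma^*$. We then add three components.

**Tests.** For each seed $r$ there is a gate of scale $\tau$, called a *test*. It reads the network from the entry of $r$ to the exit of $r$.

Consider the links whose mark assigns a value to a bit of $T$. Each of them may be kept, deleted, or subdivided by a contact of cost $\beta K\tau$ and strength $2\beta KN$ that follows a gate outside the stage. Section 5 makes this choice. The stage is *set to $T$* if the links agreeing with $T$ are kept or have closed contacts, and the links disagreeing with $T$ are deleted or have open contacts. The deletions made for $(i^*,\sigma^*)$ remain in force.

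**The output rail.** Its reading network consists of $D$ contacts in series, one following each test. Each has cost $4\beta Kt/D$ and strength $2\beta K$. If all tests are on, reading costs at most $2t$, so the rail is on. If at least half of the tests are off, reading costs at least $2\beta t$, so the rail is off.

**Selectors.** Consider a slot $(j,o',z,\mu)$ and put $i=\lceil j/2\rceil$. Its *selector* will place $K_0$ players on the guide of $\xi_i(y)$ whenever the input register holds $y$.

Split the $\log_2q$ bits of a label into $2^{16}$ blocks of $\log_2\alpha$ bits, using a fixed $\mathbb F_2$-basis of $\mathbb F$. Make the blocks the leaves of a complete binary tree. A tree node at depth $a$ has one edge of cost $\beta^aC$ for each bit string on the blocks below it. It also has a *team* of $\beta^aK_0$ players. The edges of the root are the guides of the slot.

At an internal node, the edge for a concatenation $vv'$ has a link from edge $v$ of the left child and a link to edge $v'$ of the right child. The sources of the team are linked to all edges of the left child. All edges of the right child are linked to its sinks. The $k$-th team member also has a private edge of cost $4\alpha\beta^aC/k$ to her sink.

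At a leaf, each of the $\alpha$ edges is a contact of strength $\beta^{16}K_0$, and relay players take the place of the team. The contact for the string $v$ follows an ordinary gate of scale $\alpha^9\beta^{16}C$. The reading network of this gate is the branching program of width $\alpha$ that adds up the relevant block of
$$h_z(f_1(y_1)),\ \dots,\ h_z(f_i(y_i))$$
and accepts if the sum is $v$. Each transition for $y_{i'}=\sigma$ is a contact following the input rail $(i',\sigma)$.

The selectors create no unintended paths. Contract every slot and every tree node to a point. The result is a layered acyclic graph with oriented trees attached at their roots. A path that leaves the layered part into a tree cannot return. The only path from a left child to its sibling passes through their parent.

**Lemma 6.** *If the input register holds $y$, then in every slot of layers $2i-1$ and $2i$ the guide of $\xi_i(y)$ has load at least $K_0$.*

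*Proof.* Call an edge of the selector *correct* if it agrees with $h_z(\xi_i(y))$. At each leaf the correct contact is closed and the others are open. We show, going up the tree, that the whole team of each internal node uses its correct edge.

Let the node have edge cost $c$ and team size $s$. The edges of its children cost $\beta c$. By induction the two correct ones have load at least $\beta s$, and the incorrect ones can be used only by this team.

Suppose that some member uses an incorrect edge of a child, and take the one with the largest index $k$. That edge has load at most $k$. She therefore pays at least $\beta c/k>\alpha\cdot4\alpha c/k$, a contradiction. So every member uses either the correct path or her private edge.

If some member uses her private edge, take the one with the smallest index $k$. She pays $4\alpha c/k$, but could pay at most $c/k+2c/s\le3c/k$. This is again a contradiction. ∎

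**Lemma 7.** *A stage has size $\alpha^{O(1)}$. The gates strictly between its two registers satisfy the budget condition, and it adds at most $t$ to the wire of each input rail. If the stage is set to $T$, then the following hold.*

1. *If the output rail $(i,\sigma)$ is not off, then the path of some test player spells a valid transcript $y=y(x,T)$ with $y_i=\sigma$.*
2. *If the input register holds a valid transcript $y=y(x,T)$, then all output rails $(i,y_i)$ are on.*

*Proof.* The size bound is immediate. The tests satisfy the budget condition by (2), since $4\beta K\le\alpha^7$. The leaf gates and the NOT gates satisfy it by the choice of their scales.

Fix an input rail. A selector has $2^{16}\alpha$ leaf gates. Each has at most $\alpha$ contacts following this rail, and each such contact costs at most $\alpha^7\cdot\alpha^9\beta^{16}C$. By (2), one selector adds at most $(2\beta)^{16}\alpha^{27}C\le\alpha^{75}C$ to the wire of the rail. The stage has at most $4N\cdot2NJ\le\alpha^3J$ slots, and
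$$JC\le2\beta KD\tau/R\le\alpha^{23}t/R .$$
The total is at most $\alpha^{101}t/R\le t$.

For part 1, let $F$ be the set of guides used by test players in the copy belonging to $(i,\sigma)$. By Lemma 4 such a player pays at most $\beta\tau/2$. Every guide in $F$ therefore has load at least
$$\frac{C}{\beta\tau/2}=\frac{2K_0}{R}.$$
Only test players and root teams use guides, so the total load on a layer is at most $DK+JK_0\le2JK_0$. Hence $F$ has at most $RJ$ guides in each layer.

Since the rail is not off, more than half of the tests are not off. By Lemma 3, one of them has a player whose path spells a valid transcript. This transcript has $y_i=\sigma$ because of the deleted links. Her path contains no open contact, as that would cost her at least $\beta\tau$. So the transcript agrees with $T$.

For part 2, consider the copy belonging to $(i,y_i)$. By Lemma 2, every seed $r$ has an $r$-path spelling $y$. By Lemma 6, its guides cost a player at most $2NC/K_0=2N\beta\tau/R\le\tau/2$. Its contacts are closed and cost her at most $\tau/2$ in total. All tests are therefore on, and so is the rail. ∎

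Note that part 1 assumes nothing about the input register.

## 5 Hardness of Computing an $\alpha$-APNE

**Theorem 1.** *There is a constant $c>0$ such that computing an $m^c$-APNE of a Shapley network design game is UEOPL-hard. This holds for unweighted games with constant edge costs on directed acyclic graphs with $n\le m$. In particular, computing an $n^c$-APNE is UEOPL-hard.*

*Proof.* We build a binary counter. Its bits can be on only when a witness is present, and any such witness forces the counter to advance.

**The game.** The counter consists of gates $b_1,\dots,b_p$, with $b_1$ the most significant, and their negations. Write $T_j$ for the $p$-bit number $b_1\dots b_{j-1}10\dots0$.

For each $j$ we build two *ladders*, called the *holding* ladder and the *advancing* ladder. Each is a sequence of $L_j$ stages, with registers of scales $1,2,\dots,2^{L_j}$. In these stages the links for the first $j-1$ bits of $T$ have contacts following the corresponding counter gates or their negations. For the remaining bits we delete the links that disagree with $10\dots0$. Thus, if each of $b_1,\dots,b_{j-1}$ is on or off, both ladders are set to $T_j$.

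Let $I$ be the set of input nodes that carry the bits of $x$. For $i\in I$ and $\sigma\in\{0,1\}$, let $Z_{j,i,\sigma}$ be an ordinary gate with two parallel contacts. They follow the rails $(i,\sigma)$ of the top registers of the two ladders for $j$.

From each such gate $Z$ we derive gates $Z^+$ and $Z^-$ by applying two NOT gates. The first NOT gate has threshold $1$ for $Z^+$ and threshold $\beta$ for $Z^-$. If $Z$ is on or off, both agree with $Z$, because $K=\beta^2$. If fewer than $\beta$ players of $Z$ use its wire, then $Z^-$ is off by Lemma 5. Otherwise $Z^+$ is on. Hence
$$Z^-\text{ is not off}\ \Longrightarrow\ Z^+\text{ is on}. \tag{3}$$

The gate $b_j$ is the ordinary gate with the series-parallel reading network for
$$\bigwedge_{i\in I}\big(Z^-_{j,i,0}\vee Z^-_{j,i,1}\big),$$
whose contacts follow the gates $Z^-$.

Let $x^j$ denote the string given by the gates $(Z^+_{j,i,1})_{i\in I}$. The bottom registers are the outputs of Boolean circuits made of ordinary gates.

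- The circuit for holding ladder $j$ reads $b_1,\dots,b_{j-1}$ and $x^j$. It outputs $y(x^j,T_j)$.
- The circuit for the advancing ladders reads all the gates $b_j$ and $b_j\wedge Z^+_{j,i,1}$. Each conjunction is an ordinary gate with two following contacts in series, so it is off whenever $b_j$ is off. The circuit sets $T=b_1\dots b_p$. It sets $x=x^j$ for the last $j$ with $b_j=1$, or $x=\mathbf 0$ if there is no such $j$. It outputs $y(\mathrm{next}(x,T),\,T+1\bmod 2^p)$ to every advancing ladder.

**Scales and size.** The bottom rails have scale $1$. Go through the other gates of these Boolean circuits in reverse topological order. Give each the maximum of $1$ and the cost of its wire as its scale. These scales are at most $2^{\mathrm{poly}(\alpha)}$.

Put $L_{p+1}=1$ and treat $j=p,p-1,\dots,1$ in turn. The gate $b_j$ and its negation are read only by the Boolean circuits and by ladders with larger index, which are already fixed. So the same rule fixes their scales, and then those of the gates $Z^\pm_{j,i,\sigma}$ and $Z_{j,i,\sigma}$. This determines the wire costs of the top rails for $j$. Let $L_j\ge L_{j+1}$ be the least integer for which $2^{L_j}$ is at least each of these costs.

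Together with Lemma 7, this gives the budget condition for every gate. Moreover,
$$L_j\le L_{j+1}+\log_2L_{j+1}+\mathrm{poly}(\alpha),$$
so every $L_j$ is polynomial in $\alpha$. The game is therefore constructed in polynomial time, and $m^c\le\alpha$ for an absolute constant $c>0$. Its graph is acyclic. Every player has a private edge, so $n\le m$.

**Recovering a solution.** Take any $\alpha$-APNE. Let $\mathcal X_0$ consist of $\mathbf 0$ and the strings $x$ in the transcripts spelled by test players. Put $\mathcal X=\mathcal X_0\cup S(\mathcal X_0)$. In polynomial time we check whether an element or a pair of elements of $\mathcal X$ is a solution. Suppose, for a contradiction, that none is.

Fix $j$ such that each of $b_1,\dots,b_{j-1}$ is on or off. By Lemma 1, $\mathcal X$ contains at most one witness for $T_j$. Lemma 7 then gives two facts about the ladders for $j$.

- **(A)** If a rail above the bottom register is not off, then this witness $x$ exists and lies in $\mathcal X_0$, and the rail agrees with $y(x,T_j)$.
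- **(B)** If $x\in\mathcal X$ is a witness for $T_j$ and one of the two bottom registers holds $y(x,T_j)$, then $b_j$ is on.

Fact (A) is Lemma 7(1). For (B), apply Lemma 7(2) and (A) to one stage after another. Every register of that ladder holds $y(x,T_j)$. Hence all the gates $Z_{j,i,x_i}$ and $Z^-_{j,i,x_i}$ are on, and so is $b_j$.

Now suppose that $b_j$ is not off. For each $i\in I$ there is a $\sigma$ such that $Z^-_{j,i,\sigma}$ is not off. Then $Z_{j,i,\sigma}$ is not off, and neither is one of the two top rails $(i,\sigma)$. By (A), there is a witness $x\in\mathcal X_0$ for $T_j$, and $\sigma=x_i$.

By (3), every $Z^+_{j,i,x_i}$ is on. By (A), every $Z^+_{j,i,1-x_i}$ is off. So each input of the holding circuit is on or off, and $x^j=x$. By (B), $b_j$ is on.

Induction on $j$ now shows that every $b_j$ is on or off. It also shows that $x^j\in\mathcal X_0$ is a witness for $T_j$ whenever $b_j$ is on. In particular, each input of the advancing circuit is on or off.

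The string $x$ selected by that circuit lies in $\mathcal X_0$ and is a witness for $T=b_1\dots b_p$. If $T=0$, this follows from Lemma 1(2). Otherwise $T=T_j$ for the last $j$ with $b_j$ on.

By Lemma 1(2), $T\ne2^p-1$. Let $j$ now be the last index with $b_j$ off, so that $T+1=T_j$. By Lemma 1(3), $\mathrm{next}(x,T)\in\mathcal X$ is a witness for $T_j$. The bottom register of advancing ladder $j$ holds its transcript. By (B), $b_j$ is on, which is a contradiction. ∎

**Corollary 1.** *With a smaller constant $c>0$, Theorem 1 also holds for unweighted games with affine costs $c_e(w_e)=a_ew_e+b_e$, where $0<a_e,b_e\le1$. In particular, computing an $O(\log W)$-APNE in the model of [13] is UEOPL-hard in the worst case.*

*Proof.* Let $c_0$ be the least positive edge cost in the game above. Every strategy contains an edge of positive cost, so every player always pays at least $c_0/n$. Put $a_e=c_0/(2nm)$ and $b_e=c_e+a_e$. In every profile, this raises each player's cost by at most $c_0/n$, and hence by a factor of at most two. An $(\alpha/2)$-APNE of the new game is thus an $\alpha$-APNE of the old one. Rescaling brings the coefficients into $(0,1]$. Finally, $W=n\le\alpha^{O(1)}$, so any fixed multiple of $\log W$ is below $\alpha/2$ for large $\alpha$. ∎

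The polynomial form of the factor cannot be improved for unweighted games with constant costs. A player on a shortest path pays at most its length, and every deviation costs her at least a $1/n$ fraction of that length. The next statement, proved in the appendix, limits how far the complexity class can be improved.

**Proposition 1.** *In unweighted games with constant edge costs, an $O(\log^2m)$-APNE can be computed in expected polynomial time with one call to a PPAD oracle.*

If Theorem 1 held with PLS in place of UEOPL, then every PLS problem would have a randomized reduction to PPAD.

## 6 Conclusion

For unweighted directed Shapley network design games with constant costs, polynomial-time algorithms can guarantee the factor $n$, but not the factor $n^c$ unless UEOPL is tractable. Under the same assumption, the random perturbations in [13, 14] cannot be dropped, whichever algorithm is used.

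Our exponent $c$ is very small, and we have not tried to optimize it. Its true value remains to be determined. We also prove hardness rather than completeness, and it would be interesting to know whether the problem with a polynomial factor is hard for all of PPAD $\cap$ PLS. Finally, the construction relies on edge directions and on distinct sources and sinks, so it does not cover undirected or single-source networks.

## Appendix

The following is a standard consequence of Lindsey's lemma; see [7].

**Lemma 8.** *For all $U_1,U_2\subseteq\mathbb K$ and $k\in\mathbb F^4$, the number of pairs $(u_1,u_2)\in U_1\times U_2$ with $\kappa(u_1u_2)=k$ is at most $|U_1||U_2|/q^4+|\mathbb K|^{3/2}$.*

*Proof.* Summing over the additive characters $\chi$ of $\mathbb F^4$, the number equals
$$q^{-4}\sum_\chi\chi(k)\sum_{u_1\in U_1,\,u_2\in U_2}\chi(\kappa(u_1u_2)).$$
The trivial character contributes $|U_1||U_2|/q^4$. For any other $\chi$, the map $\chi\circ\kappa$ is a nontrivial additive character of $\mathbb K$. The $\pm1$ matrix with entries $\chi(\kappa(u_1u_2))$ therefore has orthogonal rows and operator norm $|\mathbb K|^{1/2}$. So the inner sum has absolute value at most $\sqrt{|\mathbb K||U_1||U_2|}\le|\mathbb K|^{3/2}$. ∎

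*Proof of Proposition 1.* We may assume that some edge has positive cost. Let $c_0$ be the least positive cost, and put $\eta=c_0/(8n(n+1))$.

Let $\mathcal F_i$ be the polytope of unit $s_i$–$t_i$ flows with all values in $[0,1]$. For $g\in\prod_i\mathcal F_i$, put $x_e=\sum_ig_i(e)$ and $\pi_e=c_e/(1+x_e)$. Let $d_i$ be the $\pi$-distance from $s_i$ to $t_i$.

Consider the map that sends each $g_i$ to the Euclidean projection of $g_i-\pi$ onto $\mathcal F_i$. It is a self-map of a polytope that is computable in polynomial time, and its Lipschitz constant has polynomially many bits. For such maps, finding a point that moves by at most a given binary-encoded amount is in PPAD [10]. By the optimality condition for projections, a sufficiently precise such point satisfies $\pi\cdot g_i\le d_i+\eta$ for all $i$.

Decompose each $g_i$ into simple paths and cycles. Independently for each player, draw $P_i$ according to the path weights. The expected $\pi$-length of $P_i$ is at most $d_i+\eta$. Every positive $\pi_e$ is at least $c_0/(n+1)$, so a path longer than $2d_i$ exceeds $d_i$ by at least $c_0/(2(n+1))$. By Markov's inequality, with probability at least $3/4$ every $P_i$ has length at most $2d_i$.

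The cycle part of each $g_i$ has $\pi$-length at most $\eta$. Hence the expected load of each edge of positive cost lies in $[x_e-\frac18,\,x_e]$. By Chernoff bounds there is a $\Lambda=O(\log m)$ such that, with probability at least $3/4$, all these edges satisfy
$$(1+x_e)/\Lambda\le1+w_e\le\Lambda(1+x_e).$$

If both events hold, player $i$ pays at most $\sum_{e\in P_i}2c_e/(1+w_e)\le4\Lambda d_i$. Any deviation $P_i'$ costs her at least $\sum_{e\in P'_i}c_e/(1+w_e)\ge d_i/\Lambda$. The profile is then a $4\Lambda^2$-APNE. This can be checked by shortest-path computations, and we repeat the sampling until it succeeds. ∎
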